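# THE SUBGRADIENT METHOD FOR SMOOTH COMPOSITIONS OF MAX-TYPE FUNCTIONS: A UNIFORM DESCENT INEQUALITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Many of the nondifferentiable functions met in applications have the form

$$f(x)=F(x,y_1(x),\dots,y_m(x)),\qquad y_i(x)=\max_{j\in 1:N_i}\phi_{ij}(x),\qquad x\in E_n, \tag{1}$$

with smooth $F$ and $\phi_{ij}$. Such a function is a continuous selection of $K=N_1\cdots N_m$ smooth pieces. Nested compositions, such as a smooth loss of a ReLU network on a finite sample, are also continuous selections of finitely many smooth pieces.

Demyanov, Gamidov and Sivelina [1] minimize (1) by examining a bundle of directions at every step, and they suggest that nondifferentiability makes this unavoidable. They also remark that their line search can be replaced by prescribed steps. The method most used today keeps the prescribed steps and drops the bundle:

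$$x_{k+1}=x_k-\lambda_k(g_k+\xi_k). \tag{2}$$

Here $g_k$ is any element of the sum $\underline\partial f(x_k)+\overline\partial f(x_k)$ of the sub- and superdifferential, and $\xi_k$ is a sampling error. A step which crosses a kink may increase $f$, and a kink may be crossed at every step.

We show that these increases cannot accumulate. Suppose that the gradients of the $K$ pieces are $L$-Lipschitz and bounded by $G$. Consider a run without errors whose steps are at most $\lambda$ and have sum $T\le 1/(CL)$. Then

$$f(x_N)\le f(x_0)-\frac{\max_{k\le N}\|x_k-x_0\|^2}{CT}+C\lambda G^2. \tag{3}$$

The last term is of the size of the error of a *single* step. The constant $C$ is very large, but it depends on $K$ alone. It does not depend on the dimension, on the number of steps, or on the way in which the pieces meet. With bounded martingale errors, (3) holds with high probability after the last term is multiplied by a logarithm (Theorem 1). For $f$ bounded below we obtain the following results.

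- With a suitable constant step, the mean square of a Goldstein stationarity measure over $N$ iterations is $O(N^{-1/2})$. With errors it is $O((\ln N/N)^{1/2})$ (Theorem 2).
- For nonincreasing steps with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$, the values converge and every limit point is stationary. With errors, $\sum\lambda_k^2\ln(e+1/\lambda_k)<\infty$ suffices almost surely (Theorem 3).
- The logarithm in the estimate of Theorem 2 cannot be removed, even for three pieces in the plane (Theorem 4).

Stationarity here means $0\in\underline\partial f+\overline\partial f$, which is weaker than the inf-stationarity considered in [1] (see Remark 4).

The order $N^{-1/2}$ for method (2) was obtained by Davis and Drusvyatskiy [2] for weakly convex functions, a class which excludes min-type kinks. For general Lipschitz functions it is attained by modified, randomized methods [3,4]. Convergence proofs for (2) without weak convexity rely on a Sard-type property of the critical values [5,6], which may fail under our assumptions. Without it only certain limit points are known to be stationary [7], and there are counterexamples for path-differentiable functions [8].

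For semialgebraic functions, Chzhen and Schechtman [9], following work of Lai and Song [10], recently obtained the order $N^{-2/(3R+8)}$ for the mean square of a stationarity measure defined by a stratification. Their $R$ can be as large as $n$, and their constants depend on the stratification.

Our proof uses smooth test functions with prescribed normal derivatives on a family of hyperplanes. Functions of this kind with zero normal derivatives were constructed by Kirchheim, Kopecká and Müller [11] in order to study products of projections, and Lemma 2(a) is a variant of their result. We give a direct construction which also allows nonzero normal derivatives. The treatment of strata in order of dimension is related to [9,10].

## 2. THE PIECEWISE AFFINE CASE

Let

$$\ell_i(x)=(a_i,x)+b_i,\qquad i\in 1:K,\qquad x\in E_d,\qquad 1\le d\le K .$$

By a *moving flat* $M$ we mean a family of parallel affine subspaces

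$$M(c)=\{x\mid r_M(x,c)=0\},\qquad r_M(x,c)=P_Mx-w_M-cu_M,\qquad c\in E_1,$$

where $P_M$ is an orthogonal projector whose range contains $w_M$ and $u_M$. Thus $\|r_M(x,c)\|=\operatorname{dist}(x,M(c))$. If $a_i\ne0$, the hyperplanes $\{\ell_i=c\}$ form a moving flat with $u_M=a_i/\|a_i\|^2$ and $r_M=(\ell_i(x)-c)u_M$.

Take two moving flats $M,M'$ and apply the singular value decomposition to the restriction of $P_{M'}$ to $\ker P_M$. This gives orthonormal vectors $p_k\in\ker P_M$, orthonormal vectors $q_k$, and numbers $\sigma_k>0,\alpha_k,\beta_k$ such that

$$r_{M'}(x,c)=\sum_k\sigma_k\,[(p_k,x)-\alpha_k-c\beta_k]\,q_k+v_0+cv_1\qquad\text{whenever }x\in M(c), \tag{4}$$

where $v_0,v_1$ are orthogonal to all the $q_k$. We say that the moving flats

$$\{x\in M(c)\mid (p_k,x)=\alpha_k+c\beta_k\}$$

are *derived* from the pair $(M,M')$. They have dimension $\dim M-1$, projectors $P_M+p_kp_k^{T}$ and velocities $u_M+\beta_kp_k$. If $v_1\neq0$, we call the minimizer $c'$ of $\|v_0+cv_1\|$ the *exceptional level* of the pair. It satisfies

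$$\|v_0+cv_1\|\ge|c-c'|\,\|v_1\|. \tag{5}$$

We now build a finite family of moving flats. Its members of dimension $d-1$ are the hyperplanes $\{\ell_i=c\}$ with $a_i\ne0$. Its members of dimension $j-1$ are the flats derived from pairs of members $(M,M')$ with $\dim M=j\le\dim M'$. One stage increases the size of the family from $\nu'$ to at most $2d\nu'^2$, so its final size is $\nu\le(2dK)^{2^d}$. All the vectors $u_M$ are nonzero. Number the members $M_1,\dots,M_\nu$ in order of nondecreasing dimension.

Let $\Gamma$ consist of $0$, the exceptional levels of all pairs of members, and those $b_i$ for which $a_i=0$. Then $|\Gamma|\le\nu^2+K+1$. Put

$$\rho_j(x,c)=\frac{\operatorname{dist}(x,M_j(c))}{\|u_{M_j}\|},\qquad V_j(x,c)=\min\{\operatorname{dist}(c,\Gamma),\rho_1(x,c),\dots,\rho_{j-1}(x,c)\}.$$

If $M_j$ is the hyperplane $\{\ell_i=c\}$, then $\rho_j=|\ell_i(x)-c|$.

Fix $c$ and $\theta\in\{0,1\}$. A function $\Psi$ *fits* $M$ if $P_M\Psi'(x)=\theta u_M$ for all $x\in M(c)$. If, in addition, $\Psi'$ is $\Lambda$-Lipschitz, then for all $x$

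$$\|P_M\Psi'(x)-\theta u_M\|\le\Lambda\operatorname{dist}(x,M(c)). \tag{6}$$

We shall use the following case of Whitney's extension theorem, with a constant which follows from [12]. Let $v$ be a vector field on a closed set $Y\subset E_d$ such that

$$\|v(x)-v(y)\|\le\Lambda\|x-y\|,\qquad |(v(x),y-x)|\le\Lambda\|x-y\|^2\qquad\forall x,y\in Y .$$

Then there is a function on $E_d$ with $5\Lambda$-Lipschitz gradient which has value $0$ and gradient $v$ on $Y$.

**Lemma 1.** Let $\Psi$ fit $M_1,\dots,M_{j-1}$ and have a $\Lambda$-Lipschitz gradient. If $\theta=1$, suppose that $\Lambda\operatorname{dist}(c,\Gamma)\ge1$. Let $Z$ be a closed set on which (6) holds for $M=M_j$. Then there is a function $\tilde\Psi$ with $11\Lambda$-Lipschitz gradient which has the same value and gradient as $\Psi$ on

$$Y=Z\cup M_1(c)\cup\dots\cup M_{j-1}(c)$$

and satisfies $\tilde\Psi'=(I-P_{M_j})\Psi'+\theta u_{M_j}$ on $M_j(c)$. In particular, $\tilde\Psi$ fits $M_1,\dots,M_j$.

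**Proof.** Put $v(x)=P_{M_j}\Psi'(x)-\theta u_{M_j}$. We first show that

$$\|v(y)\|\le\Lambda\operatorname{dist}(y,M_j(c))\qquad\forall y\in Y. \tag{7}$$

On $Z$ this is assumed. Let $y\in M_i(c)$ with $i<j$, and consider (4) for the pair $(M_i,M_j)$. Since $\Psi$ fits $M_i$, the direction $(\Psi'(y),\theta)$ is parallel to the affine space $\{(x,c)\mid x\in M_i(c)\}$. Differentiating (4) in this direction gives

$$v(y)=\sum_k\sigma_k\,[(p_k,\Psi'(y))-\theta\beta_k]\,q_k+\theta v_1 .$$

The flats derived from this pair precede $M_i$, so $\Psi$ fits them. Hence (6) yields

$$|(p_k,\Psi'(y))-\theta\beta_k|\le\Lambda\,|(p_k,y)-\alpha_k-c\beta_k|.$$

By (5) we also have $\theta\|v_1\|\le\Lambda\|v_0+cv_1\|$. Comparing the orthogonal terms with those of (4), we obtain (7).

The field $v$ is $\Lambda$-Lipschitz, so (7) implies

$$\|v(x)\|\le2\Lambda\|x-y\|\qquad\forall x\in M_j(c),\ y\in Y .$$

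Moreover, $(v(x),x'-x)=0$ for $x,x'\in M_j(c)$. The field equal to $v$ on $M_j(c)$ and to $0$ on $Y$ is therefore well defined and satisfies Whitney's conditions with constant $2\Lambda$. Subtracting the resulting function from $\Psi$ gives $\tilde\Psi$. ∎

Put $\Lambda_0=11^\nu$ and $A=288\Lambda_0^2$. We say that $\Psi$ is *of type* $(\theta,c,\Lambda)$ if $\Psi'$ is $\Lambda$-Lipschitz and

$$|(a_i,\Psi'(x))-\theta|\le\Lambda\,|\ell_i(x)-c|\qquad\forall x\in E_d,\ i\in1:K. \tag{8}$$

**Lemma 2.** Let $z\in E_d$ and $c\in E_1$.

(a) There is a function $Q$ of type $(0,c,A)$ such that $Q(z)=0$ and $Q(x)\ge\|x-z\|^2$ for all $x$.

(b) If $j\in1:\nu$ and $V=V_j(z,c)>0$, there is a function $\Psi$ of type $(1,c,A/V)$ such that

$$\|\Psi'(z)-u_{M_j}\|\le (A/V)\operatorname{dist}(z,M_j(c)).$$

**Proof.** For $a_i\ne0$, (8) is inequality (6) for the hyperplane $\{\ell_i=c\}$. For $a_i=0$ it is trivial in case (a), and follows from $b_i\in\Gamma$ in case (b). It is therefore enough to construct functions which fit all the $M_i$ and obey the stated bounds.

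(a) Put

$$\varepsilon=\frac1{12\Lambda_0},\qquad \mathcal E=\{0\}\cup\{(1+\varepsilon)^k\mid k\in\mathbb Z\},\qquad \psi(t)=\int_0^t\operatorname{dist}(\tau,\mathcal E)\,d\tau .$$

Since $|\psi''|\le1$ almost everywhere and $0\le\psi'(t)\le t$, the gradient of $\psi(\|x-z\|)$ is $1$-Lipschitz. It vanishes on $Z=\{x\mid\|x-z\|\in\mathcal E\}$. Summing a geometric series, we find that for $t\in\mathcal E$

$$\psi(t)=\frac{\varepsilon t^2}{4(2+\varepsilon)}\ge\frac{\varepsilon t^2}{12}.$$

Apply Lemma 1 $\nu$ times, with this $Z$ and $\theta=0$. The resulting function $\Psi$ has a $\Lambda_0$-Lipschitz gradient, and its value and gradient on $Z$ are unchanged. Given $x$, take the least $t\in\mathcal E$ with $t\ge\|x-z\|$. Then $x$ is within $\varepsilon t$ of the sphere of radius $t$ about $z$, and so

$$\Psi(x)\ge\varepsilon t^2/12-\Lambda_0\varepsilon^2t^2/2=\varepsilon t^2/24 .$$

Take $Q=24\Psi/\varepsilon$.

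(b) Start with the zero function, $\theta=1$ and $\Lambda=1/V$. Apply Lemma 1 to $M_1,\dots,M_{j-1}$ with $Z=\{z\}$. This is allowed because the gradient at $z$ remains zero and $\|u_{M_i}\|\le\operatorname{dist}(z,M_i(c))/V$ for $i<j$. Then apply it to $M_j,\dots,M_\nu$ with $Z=\emptyset$. The final gradient is $(\Lambda_0/V)$-Lipschitz.

Let $y$ be the projection of $z$ onto $M_j(c)$. Before the $j$-th application, the gradient at $y$ has norm at most $(\Lambda_0/V)\|y-z\|$. After it, the gradient at $y$ differs from $u_{M_j}$ by at most this amount, and later applications do not change it. Hence $\|\Psi'(z)-u_{M_j}\|\le2(\Lambda_0/V)\|y-z\|$. ∎

Now consider numbers $c_0,\dots,c_N$ and points of $E_d$ related by

$$z_{k+1}=z_k-\lambda_k(\bar a_k+e_k+\zeta_k),\qquad\lambda_k>0,\qquad k\in0:(N-1).$$

For $s<t$ write

$$T_{st}=\sum_{k=s}^{t-1}\lambda_k,\qquad D_{st}=\max_{k\in s:t}\|z_k-z_s\|,\qquad\omega_{st}=\max_{k\in s:t}|c_k-c_s| .$$

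The functions supplied by Lemma 2 for $(z,c)=(z_s,c_s)$, at most $\nu+1$ in number, will be called the *test functions of index* $s$. Let $\eta>0$ be such that, for all $k<N$,

$$\bar a_k\in\operatorname{co}\{a_i\mid|\ell_i(z_k)-c_k|\le\eta\}, \tag{9}$$

$$|c_{k+1}-c_k|\le\eta,\qquad\|z_{k+1}-z_k\|^2\le\eta\lambda_k,\qquad\|e_k\|^2T_{0N}\le\eta . \tag{10}$$

Suppose also that, for all $s<t$ and all test functions $\Psi$ of index $s$,

$$\Big|\sum_{k=s}^{t-1}\lambda_k(\Psi'(z_k),\zeta_k)\Big|\le\sqrt{\eta T_{st}}\,\max_{s\le k<t}\|\Psi'(z_k)\| . \tag{11}$$

**Lemma 3.** There is a constant $C_0\ge1$, depending only on $K$, such that (9)–(11) imply

$$c_N\le c_0-\frac{D_{0N}^2}{C_0T_{0N}}+C_0\eta .$$

**Proof.** Let $\Psi$ be a test function of index $s$ and of type $(\theta,c_s,\Lambda)$. By (8) and (9),

$$(\bar a_k,\Psi'(z_k))\ge\theta-\Lambda(\omega_{st}+\eta),\qquad s\le k<t .$$

Summing Taylor's inequality over these $k$ and using (10) and (11), we get

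$$\Psi(z_t)-\Psi(z_s)\le-\theta T_{st}+2\Lambda(\omega_{st}+\eta)T_{st}+2\sqrt{\eta T_{st}}\max_{s\le k<t}\|\Psi'(z_k)\| . \tag{12}$$

*Step 1: the points cannot move far unless the values change.* Apply (12) to $Q$, stopping at an index at which $D_{st}$ is attained. Since $Q'(z_s)=0$,

$$D_{st}^2\le2A(\omega_{st}+\eta)T_{st}+2AD_{st}\sqrt{\eta T_{st}} .$$

It follows that

$$D_{st}^2\le8A^2(\omega_{st}+\eta)T_{st}. \tag{13}$$

*Step 2: little is gained between two visits to the same flat.* Put $R=100A^3$. We claim that for $s<t$, $j\in1:\nu$ and $H\ge100\eta$,

$$\left.\begin{array}{c}V_j(z_s,c_s)\ge RH,\qquad\omega_{st}\le2H,\\ \rho_j(z_s,c_s)\le H/32,\qquad\rho_j(z_t,c_t)\le H/32\end{array}\right\}\ \Longrightarrow\ c_t-c_s\le\frac H4 . \tag{14}$$

Write $u=u_{M_j}$, $U=\|u\|$, $T=T_{st}$, $D=D_{st}$ and $\kappa=1/(100A^2)$. The test function $\Psi$ of Lemma 2(b) is of type $(1,c_s,\kappa/H)$, and $\|\Psi'(z_s)-u\|\le\kappa U$. Since

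$$(u,z_t-z_s)=U^2(c_t-c_s)+\big(u,\,r_{M_j}(z_t,c_t)-r_{M_j}(z_s,c_s)\big),$$

we have

$$\Psi(z_t)-\Psi(z_s)\ge U^2\Big(c_t-c_s-\frac H{16}\Big)-\kappa UD-\frac{\kappa D^2}{2H}.$$

On the other hand, (12) gives

$$\Psi(z_t)-\Psi(z_s)\le-T+6\kappa T+2\sqrt{\eta T}\,(2U+\kappa D/H).$$

By (13), $D^2\le24A^2HT$. Combining these inequalities,

$$\begin{aligned}U^2\Big(c_t-c_s-\frac H{16}\Big)&\le-\big[1-(6+10A+12A^2)\kappa\big]T+\big(5A\kappa+4\sqrt{\eta/H}\big)U\sqrt{HT}\\&\le-\tfrac12T+\tfrac12U\sqrt{HT}\ \le\ \tfrac18U^2H .\end{aligned}$$

This proves (14).

*Step 3: the values cannot rise far.* We show that

$$c_t-c_s<C_1\eta\quad\forall s<t,\qquad\text{where } C_1=400R(|\Gamma|+1)(32R)^\nu . \tag{15}$$

For $H\ge\eta$, call an interval of indices an *$H$-climb* if its last value exceeds its first by at least $H$ and any two of its values differ by at most $2H$. Every interval over which the value increases by at least $H$ contains an $H$-climb. Indeed, in a shortest subinterval with such an increase, the end values are the extreme ones, and they differ by less than $H+\eta$.

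Assume that (15) fails for some $s<t$. Put $H_j=100\eta(32R)^{\nu+1-j}$. For every $j\in1:(\nu+1)$ we shall find an $H_j$-climb at all of whose indices $V_j(z_k,c_k)\ge RH_j$.

Between $c_s$ and $c_t$ there is an open interval of length $4RH_1$ which does not meet $\Gamma$. Let $c^*$ be its midpoint. Let $t'$ be the first index after $s$ with $c_{t'}\ge c^*+H_1$, and let $s'$ be the last index before $t'$ with $c_{s'}\le c^*$. On $s':t'$ we have $|c_k-c^*|\le2H_1$, and hence $V_1\ge RH_1$. This interval contains the required $H_1$-climb.

Suppose that $\alpha:\beta$ is the climb found for some $j\le\nu$, and put $H=H_j$. We claim that it has a subinterval on which $\rho_j>H/32$ and over which the value increases by at least $H/4$. This is clear if $\rho_j>H/32$ throughout. Otherwise, let $k'$ and $k''$ be the first and last of its indices with $\rho_j\le H/32$. By (14), $c_{k''}-c_{k'}\le H/4$. Hence one of $c_{k'}-c_\alpha$ and $c_\beta-c_{k''}$ is at least $3H/8$. By (10), one of the intervals $\alpha:(k'-1)$ and $(k''+1):\beta$ then has the claimed property.

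On this subinterval $V_{j+1}\ge H/32=RH_{j+1}$, and it contains an $H_{j+1}$-climb. This completes the induction.

At the first index $k$ of the last climb we have $V_{\nu+1}(z_k,c_k)>\eta$. Thus $|\ell_i(z_k)-c_k|>\eta$ for every $i$, which contradicts (9). So (15) holds.

Finally, (15) gives $\omega_{0N}\le c_0-c_N+2C_1\eta$. Substituting this into (13) proves the lemma, since $A$ and $C_1$ are bounded in terms of $K$. ∎

## 3. THE UNCONSTRAINED CASE

Let $f$ be continuous on $E_n$, and suppose that for some $G,L>0$ and all $x,y,i$,

$$f(x)\in\{f_1(x),\dots,f_K(x)\},\qquad\|f_i'(x)\|\le G,\qquad\|f_i'(x)-f_i'(y)\|\le L\|x-y\| . \tag{16}$$

Then $f$ is $G$-Lipschitz [13]. Let $S$ be an upper-semicontinuous mapping with nonempty convex compact values such that

$$S(x)\subset\operatorname{co}\{f_i'(x)\mid f_i(x)=f(x)\}.$$

One may take the whole right-hand side, or the Clarke subdifferential. For the function (1), whose pieces are $F(x,\phi_{1j_1}(x),\dots,\phi_{mj_m}(x))$, one may take $S=\underline\partial f+\overline\partial f$ with the quasidifferential of [1].

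We consider method (2) with a given $x_0$, prescribed steps $\lambda_k>0$ and arbitrary $g_k\in S(x_k)$. We assume that $\|\xi_k\|\le G$, and that $\xi_k$ has mean zero given the past, including $g_k$. The method is called *exact* if all $\xi_k=0$.

**Theorem 1.** There is a constant $C\ge2$, depending only on $K$, with the following property. Let (16) hold, and let

$$T=\sum_{k<N}\lambda_k\le\frac1{CL},\qquad\lambda=\max_{k<N}\lambda_k,\qquad D=\max_{k\le N}\|x_k-x_0\| .$$

Then the exact method satisfies (3). In general, for every $p\in(0,1]$, with probability at least $1-p$,

$$f(x_N)\le f(x_0)-\frac{D^2}{CT}+C\lambda G^2\ln\frac{eN}p .$$

**Proof.** Put $a_i=f_i'(x_0)$ and $b_i=f_i(x_0)$. Let $\Pi$ be the orthogonal projector onto a subspace of dimension $d=\min\{n,K\}$ containing all the $a_i$. We apply Section 2 in this subspace.

Write $g_k$ as a convex combination of the gradients of pieces active at $x_k$, and let $\bar a_k$ be the same combination of the $a_i$. Then $\|g_k-\bar a_k\|\le LD$. Put

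$$z_k=\Pi(x_k-x_0),\qquad c_k=f(x_k),\qquad e_k=\Pi(g_k-\bar a_k),\qquad\zeta_k=\Pi\xi_k .$$

Take $\eta=\eta_0+LD^2$, where $\eta_0=4\lambda G^2$ for the exact method, and otherwise

$$\eta_0=8\lambda G^2\ln\frac{2(\nu+2)N^2}{p}.$$

Conditions (9) and (10) hold, because $|\ell_i(z_k)-f_i(x_k)|\le LD^2/2$, $\|x_{k+1}-x_k\|\le2G\lambda_k$ and $LT\le1$. For the exact method (11) is trivial.

In the random case we use the Azuma–Pinelis inequality [14]. It states that a sum of Euclidean martingale differences whose norms are bounded by constants $\gamma_k$ has norm greater than $r$ with probability at most $2\exp(-r^2/(2\sum\gamma_k^2))$.

Condition on the past up to index $s$, which fixes the test functions of that index. For one of them, $\Psi$, put

$$B_k=\max_{s\le i\le k}\|\Psi'(z_i)\|,\qquad W_t=\sum_{k=s}^{t-1}\lambda_k\frac{(\Psi'(z_k),\zeta_k)}{B_k},$$

with $0/0=0$. The inequality $|W_t|\le\frac12\sqrt{\eta_0T_{st}}$ fails with probability at most

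$$2\exp\Big(-\frac{\eta_0}{8\lambda G^2}\Big)=\frac{p}{(\nu+2)N^2}.$$

Since $B_k$ is nondecreasing, summation by parts bounds the left side of (11) by $2B_{t-1}\max_{k\le t}|W_k|$. The inequalities for $W_t$ therefore imply (11). The same probability bound applies to the failure of each of the inequalities

$$\Big\|\sum_{k<t}\lambda_k\xi_k\Big\|\le\sqrt{\eta_0T},\qquad t\in1:N . \tag{17}$$

Hence (17) and the conclusion of Lemma 3 hold with probability at least $1-p$. (The test functions need not be chosen measurably. They enter Lemma 3 only through (13) and (14), which are Borel conditions on the run.)

By (17), $\|(I-\Pi)(x_k-x_0)\|\le LDT+\sqrt{\eta_0T}\le2\sqrt{\eta T}$. Thus $D^2\le D_{0N}^2+4\eta T$, and Lemma 3 gives

$$f(x_N)-f(x_0)\le-\frac{D^2}{C_0T}+(C_0+4)(\eta_0+LD^2).$$

If $LT\le1/(2C_0(C_0+4))$, the term containing $LD^2$ is at most $D^2/(2C_0T)$. The theorem follows for a sufficiently large $C$ depending only on $K$. ∎

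Following Goldstein [15] and Kong and Lewis [16], we measure stationarity by

$$\delta(x)=\inf\Big\{\delta>0\ \Big|\ \operatorname{dist}\Big(0,\ \operatorname{co}\bigcup_{\|y-x\|\le\delta/L}S(y)\Big)\le\delta\Big\}.$$

Note that $\delta(x)\le G$, and that $\delta(x)=0$ if and only if $0\in S(x)$. Put $\Theta(\lambda)=1$ for the exact method, and $\Theta(\lambda)=\ln(e+1/(L\lambda))$ otherwise.

**Theorem 2.** Let (16) hold, let $\Delta=f(x_0)-\inf f<\infty$, and let $\lambda_k\equiv\lambda$. Then for all $N\ge1$

$$\frac1N\sum_{k<N}\mathbb E\,\delta(x_k)^2\le C'\left[\frac\Delta{\lambda N}+\Big(L\lambda+\frac1N\Big)G^2\,\Theta(\lambda)\right], \tag{18}$$

where $C'$ depends only on $K$.

The rates in the introduction follow on taking $\lambda$ of order $N^{-1/2}$ for the exact method, and of order $(N\ln N)^{-1/2}$ otherwise.

**Proof.** Consider any block of $q$ consecutive steps with sum $T\le1/(CL)$ and largest step $\lambda$. Let $D$ be the greatest displacement from its first point, and put

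$$X=\max\Big\{0,\ f(x_{\rm last})-f(x_{\rm first})+\frac{D^2}{CT}\Big\}.$$

We always have $X\le6G^2T$. Applying Theorem 1 conditionally on the past, with $p=1/q$, we obtain

$$\mathbb EX\le(2C+6)\lambda G^2\ln(eq). \tag{19}$$

For the exact method the logarithm can be omitted.

If $\lambda>1/(CL)$, then (18) follows from $\delta\le G$. Otherwise divide the $N$ steps into $J\le1+2CL\lambda N$ blocks of at most $\lfloor1/(CL\lambda)\rfloor$ steps.

In a block, the mean of the $g_k$ has norm at most $D/T+\|\bar\xi\|$, where $\bar\xi$ is the mean of the errors and $\mathbb E\|\bar\xi\|^2\le G^2/q$. Any two points of the block are within $2D\le D/(LT)$ of each other. Hence $\delta(x_k)\le D/T+\|\bar\xi\|$ throughout the block. Summing over the blocks,

$$\sum_{k<N}\mathbb E\,\delta(x_k)^2\le\frac2\lambda\sum_j\mathbb E\frac{D_j^2}{T_j}+2JG^2\le\frac{2C}\lambda\Big(\Delta+\sum_j\mathbb EX_j\Big)+2JG^2 .$$

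Together with (19), this gives (18). ∎

**Theorem 3.** Let (16) hold and let $f$ be bounded below. Suppose that the steps are nonincreasing and that

$$\sum\lambda_k=\infty,\qquad\sum\lambda_k^2\,\Theta(\lambda_k)<\infty .$$

Then, with probability one, $f(x_k)$ converges and every limit point $x^*$ of $\{x_k\}$ satisfies $0\in S(x^*)$.

**Proof.** Discarding finitely many steps, we may assume that $\lambda_k\le1/(2CL)$. Divide the steps into successive maximal blocks in which $T\le1/(CL)$ and no step is less than half the first. A block with first step $\lambda$ has at most $2/(CL\lambda)$ steps, so by (19) it has $\mathbb EX=O(\lambda\Theta(\lambda))$.

If $T\ge1/(2CL)$, then $\lambda\Theta(\lambda)\le4CL\sum\lambda_k^2\Theta(\lambda_k)$, the sum being taken over the block. Every other block is followed by a step smaller than $\lambda/2$, so the first steps of these other blocks decrease geometrically. Hence $\sum_j\mathbb EX_j<\infty$.

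Thus, with probability one, $\sum_jX_j<\infty$, and the martingale $\sum\lambda_k\xi_k$, which is bounded in mean square, converges. Since $f$ is bounded below, its values at the ends of the blocks converge and $\sum_jD_j^2/T_j<\infty$. In particular $D_j\to0$, and so $f(x_k)$ converges.

Let $x_{k_s}\to x^*$. Starting with the block which contains $k_s$, join consecutive blocks until the sum of their steps first reaches $1/(CL)$. Over these blocks

$$\sum D_j\le\Big(\sum T_j\Big)^{1/2}\Big(\sum D_j^2/T_j\Big)^{1/2}\longrightarrow0\qquad(s\to\infty).$$

All their points therefore tend to $x^*$, and by (2) the mean of their vectors $g_k$, with weights $\lambda_k$, tends to zero. As $S$ is upper-semicontinuous and $S(x^*)$ is convex and closed, $0\in S(x^*)$. ∎

For weakly convex functions, random errors cause no logarithmic loss [2]. For the functions (1) they do.

**Theorem 4.** There are absolute constants $G,L,\gamma>0$ with the following property. For every sufficiently small $\lambda$ there are a bounded function (1) on $E_2$, satisfying (16) with $K=3$, and a run of (2) with admissible errors and $\lambda_k\equiv\lambda$, such that

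$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,\delta(x_k)^2\ge\gamma\lambda\ln\frac1\lambda .$$

Here $S(x)$ is the convex hull of the gradients of all active pieces.

**Proof.** We construct a spiral ramp closed by a low wall, over which the errors repeatedly lift the point. Put $r^2=\lambda\ln(1/\lambda)/100$, and let $(\rho,\alpha)$ be the polar coordinates of $y=x/r$. Choose smooth compactly supported functions $p\le q$ of $y$, independent of $\lambda$, such that for $|\rho-1|\le1/2$

$$p=\tfrac12(\rho-1)^2-\alpha\quad\Big(-\frac{5\pi}4\le\alpha\le\frac\pi4\Big),\qquad q=\tfrac12(\rho-1)^2+2\pi-\alpha\quad\Big(-\frac\pi4\le\alpha\le\frac{5\pi}4\Big).$$

Let

$$f_1=r^2p(x/r),\qquad f_2=x^{(2)},\qquad f_3=r^2q(x/r),\qquad f=f_3+\max\{f_1,f_2\}-\max\{f_2,f_3\}.$$

Then $f$ is the median of the three pieces. It is bounded, and (16) holds with $G=2$ and an absolute constant $L\ge1$.

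Call the set $\{f_1\le f_2<f_3\}$ the *wall*. On it take $g_k=(0,1)$, and $\xi_k=\pm(0,2)$ with equal probabilities. Elsewhere take $\xi_k=0$, with $g_k=f_1'$ if $f_2<f_1$ and $g_k=f_3'$ if $f_2\ge f_3$. Start from $y=(-1,0)$.

In the annulus, a step off the wall is an Euler step of length $\lambda$ in $y$ for the system $\dot\rho=1-\rho$, $\dot\alpha=\rho^{-2}$. A step on the wall changes only $x^{(2)}$, by $+\lambda$ or $-3\lambda$. The part of the wall in the annulus, and all points reached from it in one step, lie in a strip $y^{(1)}>0$, $|y^{(2)}|\le C_2r$, with $C_2$ absolute.

In this strip $\rho=y^{(1)}+O(r^2)$. A step off the wall increases $y^{(2)}$ and replaces $y^{(1)}-1$ by $(1-\lambda)(y^{(1)}-1)+O(\lambda r)$. So a passage through the strip, however long, increases $|\rho-1|$ by at most $O(r)$. The rest of a turn at least halves $|\rho-1|$, up to an error $O(\lambda)$. Hence $\rho=1+O(r)$ at all times.

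In the strip the wall is given by $0\le w<2\pi r^2$, where $w=f_2-f_1$. A step on the wall either increases $w$ by at least $\lambda/2$ or decreases it by at most $4\lambda$. A step off the wall increases $w$ by at least $\lambda r/2$.

From any point of the wall, at most $\lceil4\pi r^2/\lambda\rceil$ successive upward steps carry the point over it. This happens with probability at least $\frac12\lambda^{1/10}$. An attempt, including the return to the wall after a fall, takes $O(1/r)$ steps. The expected number of steps needed to cross the wall is therefore $O(\lambda^{-1/10}/r)=o(1/\lambda)$, and the expected number in a full turn is $O(1/\lambda)$.

In each turn at least $1/(4\lambda)$ iterates satisfy $|\alpha-\pi/2|\le1/4$. At such an iterate $\|f_3'\|\ge r/2$, and $S=\{f_3'\}$ in the ball of radius $r/4$ about it. Hence $\delta\ge r/5$ there. By Markov's inequality, for large $N$ the first $N$ steps contain at least a constant times $\lambda N$ full turns with probability at least $1/2$. The assertion follows. ∎

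## 4. THE CONSTRAINED CASE

Let $\Omega=\{x\in E_n\mid h(x)\le0\}$, where $h$ is continuous and satisfies (16) with pieces $h_1,\dots,h_{K'}$. Let $S_h$ be a mapping associated with $h$ as in Section 3. Suppose that for some $\beta>0$

$$\|v\|\ge\beta\qquad\forall v\in S_h(x),\ x\notin\Omega . \tag{20}$$

Fix $\mu>G/\beta$ and put

$$\Phi=f+\mu\max\{h,0\},\qquad S_\Phi(x)=\{g+\mu\tau v\mid g\in S(x),\ v\in S_h(x),\ \tau\in\mathcal T(x)\},$$

where $\mathcal T(x)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $h(x)$ is negative, zero or positive. Apply (2) with $g_k\in S_\Phi(x_k)$, starting from any $x_0$.

**Theorem 5.** Let $f$ and $h$ satisfy (16), let $f$ be bounded below, and let (20) hold. If the steps are as in Theorem 3, then with probability one every limit point $x^*$ belongs to $\Omega$ and satisfies

$$0\in S(x^*)+\alpha S_h(x^*),\qquad\alpha h(x^*)=0,$$

for some $\alpha\in[0,\mu]$. For a constant step, (18) holds for $\Phi$ and $S_\Phi$, with $K,G,L$ replaced by $K(K'+1)$, $(1+\mu)G$, $(1+\mu)L$.

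**Proof.** The function $\Phi$ is a continuous selection of the functions $f_i$ and $f_i+\mu h_j$, and $S_\Phi$ has the properties required in Section 3. Theorems 2 and 3 therefore apply. Outside $\Omega$, every element of $S_\Phi(x)$ has norm at least $\mu\beta-G>0$. Hence $0\in S_\Phi(x^*)$ implies that $x^*\in\Omega$, and we may take $\alpha=\mu\tau$. ∎

**Remark 1.** If the gradients of the pieces are only locally Lipschitz and the errors are bounded, the conclusion of Theorem 3 holds for almost every bounded run. To see this, multiply $f$ and its pieces by a smooth compactly supported function equal to one on a large ball, and continue the run for the modified function once it leaves the ball.

**Remark 2.** The proof of Theorem 1 is unchanged if $g_k$ is any convex combination of gradients of pieces with $|f_i(x_k)-f(x_k)|\le\lambda G^2$. Nearly active pieces, like those used in [1], are thus allowed when the tolerance is of the order of the step.

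**Remark 3.** Our proof gives only $\ln\ln\ln C=O(K)$, and we do not know the true growth of $C$. Some dependence on $K$ is necessary. Take a sawtooth on $E_1$ with $2N+1$ pieces of slope $\pm1$, which has value $0$ and slope $-1$ at the points $0,\lambda,\dots,N\lambda$. The exact method visits these points in turn, so (3) requires $C^2\ge N$.

**Remark 4.** For the function (1), the condition $0\in\underline\partial f(x^*)+\overline\partial f(x^*)$ says that the multiplier rule of [1, Lemma 1] holds for *some* choice of the multipliers of the min-type terms. Inf-stationarity requires it for *every* choice, and method (2) does not guarantee this. For example, if $f(x)=\min\{x,x^2\}$, $0<x_0<1$, $\lambda_k<1/2$ and $\sum\lambda_k=\infty$, the exact method converges to $0$, which is not inf-stationary.
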